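# Strong convergence of least squares estimators in continuous threshold autoregressions without stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study autoregressions of arbitrary order whose autoregression function is linear in the positive and negative parts of the lags, up to a bounded term that is Lipschitz in a compact parameter. This class includes continuous threshold models with unknown thresholds. No stability or recurrence is assumed. Under two generic algebraic conditions on the true slopes, we prove that the sum of squared errors of the least squares fit is almost surely $O(\ln n)$ for sub-Gaussian noise. It is $o(n)$ for martingale differences with bounded conditional moments of some order greater than two. For identified threshold models with noise densities bounded below on compact sets, we deduce strong rates for slopes and thresholds in terms of occupation counts. Neither algebraic condition can be dropped from the general theorem. A constrained estimator needs only the first, which holds in the two-regime model whenever the slope changes at the threshold.

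*AMS subject classifications:* primary 62M10; secondary 62F12

*Keywords:* Nonlinear autoregressive model; Least squares; Strong convergence; Threshold models; Explosive processes

## 1. Introduction

This paper establishes strong convergence rates for least squares estimators in continuous threshold autoregressions of any order, without any assumption on the long-run behaviour of the process. Liebscher [9] obtained the rate $O((\ln n/n)^{1/2})$ for Lipschitz autoregressive models, and the rate of the law of the iterated logarithm for continuous threshold models. Chan and Tsay [2] proved asymptotic normality in the two-regime case. Both papers require a stationary, rapidly mixing process. This hypothesis is hard to check beyond order one, since the roots of the individual regimes do not decide it (see [3]).

In linear autoregressions no such hypothesis is needed: Lai and Wei [7] proved that least squares is strongly consistent wherever the characteristic roots lie. Their proof rests on splitting the process into explosive and nonexplosive components. A threshold model has no such splitting. Already for order two its skeleton includes the Lozi map $x_t=1-a|x_{t-1}|+bx_{t-2}$, a standard example of chaos.

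Section 2 contains a counterpart of the Lai–Wei theorem for these models. It bounds the sum of squared errors of the fitted values by $O(\ln n)$ for sub-Gaussian noise, provided the true slopes avoid an explicit algebraic set. The general theory of stochastic regression [6] gives the logarithm of the largest eigenvalue of the design matrix instead. That quantity is of order $n$ for an explosive process, and yields no consistency. Section 3 derives rates for slopes and thresholds. Under further conditions, the threshold of an explosively oscillating process is estimated at the rate $(\ln n/n)^{1/2}$, although the process comes near it only finitely often. The proofs are in Section 4.

The main step is deterministic. If a second parameter value fits the path almost as well as the true one, the nonlinearity can be eliminated between the two model equations. The positive and negative parts of the path then satisfy a common linear recursion, up to a controlled error. We show that this forces the signs of the large observations to be periodic, with a period bounded in terms of the order alone. As a result, polynomially many nonrandom functions approximate all competing fits.

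The closest earlier results are the following. Pham, Chan and Tong [14] and Liu, Ling and Shao [10] treated nonergodic threshold models of order one with a known threshold. Li, Tjøstheim and Gao [8] studied nonlinear regression on Harris recurrent chains. Liu and Li [11] allowed any order in models that are linear in the parameter. For a nonrandom parameter they use only observations in a bounded set, and obtain consistency when the state does not tend to infinity. For linear parametrizations and Gaussian noise, the Bayesian argument of Sternby [16] gives consistency outside an unspecified null set, provided the smallest eigenvalue of the design matrix diverges. Nielsen [13] and Phillips and Magdalinos [15] showed that least squares can be inconsistent in explosive vector autoregressions, and our counterexamples adapt their mechanism. We know of no earlier theorem covering explosive threshold models of arbitrary order at specified parameter values.

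## 2. Main results

Put $\tilde X_t=(X_t,\dots,X_{t-p+1})^\top$. We consider the model
$$X_t=g(\tilde X_{t-1}\mid\theta_0)+\varepsilon_t\qquad(t=1,2,\dots),\tag{2.1}$$
where $\theta_0\in\Theta\subset\mathbb R^q$ and
$$g(x\mid\theta)=\sum_{i=1}^p\bigl(\alpha_i^+(\theta)\max(x_i,0)+\alpha_i^-(\theta)\min(x_i,0)\bigr)+h(x\mid\theta).\tag{2.2}$$
We write the sum as $\alpha(\theta)^\top\phi(x)$, with $\alpha(\theta),\phi(x)\in\mathbb R^{2p}$. The process is adapted to a filtration $\{\mathscr A_t\}_{t\ge0}$, and $\tilde X_0$ is arbitrary.

**Condition $\mathscr L$.** The set $\Theta$ is compact and $\alpha$ is continuous. The function $h$ is measurable and bounded, and it is Lipschitz in $\theta$ uniformly in $x$.

**Condition $\mathscr N$.** We have $\mathbb E(\varepsilon_t\mid\mathscr A_{t-1})=0$, and one of the following holds.

(a) $\mathbb E(e^{s\varepsilon_t}\mid\mathscr A_{t-1})\le e^{\sigma^2s^2/2}$ for all $s$ and $t$. In this case put $\kappa_n=\ln n$.

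(b) $\mathbb E(|\varepsilon_t|^\gamma\mid\mathscr A_{t-1})\le\text{const}$ for some $\gamma>2$. In this case put $\kappa_n=n^{\gamma'}$ with any fixed $\gamma'\in(2/\gamma,1)$.

The other two conditions involve only the true slopes $\alpha_i^\pm=\alpha_i^\pm(\theta_0)$. Define
$$\chi_\pm(z)=z^p-\sum_{i=1}^p\alpha_i^\pm z^{p-i}.$$

**Condition $\mathscr C$.** The polynomials $\chi_+$ and $\chi_-$ have no common zero with $|z|>1$.

Let $s:\mathbb Z\to\{+,-\}$ have period $m\le m_p:=(24p^2)^{2p}$. The linear recursion $x_t=\sum_i\alpha_i^{s_{t-i}}x_{t-i}$ maps $(x_0,\dots,x_{1-p})$ to $(x_m,\dots,x_{m-p+1})$ by a matrix $A_{s,m}$. We call these finitely many matrices the *monodromy matrices*.

**Condition $\mathscr J$.** No monodromy matrix has a Jordan block of size greater than one with an eigenvalue of modulus greater than one.

Both conditions permit unit roots and explosive roots. Condition $\mathscr C$ holds if the resultant of $\chi_+$ and $\chi_-$ is nonzero. Condition $\mathscr J$ holds if the characteristic polynomials of the monodromy matrices have nonzero discriminants, which is the case for a linear autoregression with distinct positive roots. Hence the two conditions can fail only on a proper algebraic subset of the slope space.

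Let
$$R_n(\theta)=\sum_{t=1}^n\bigl(X_t-g(\tilde X_{t-1}\mid\theta)\bigr)^2,\qquad \hat\theta_n\in\arg\min_{\theta\in\Theta}R_n(\theta).$$
We measure the error of a fit by
$$\Delta_t(\theta)=g(\tilde X_{t-1}\mid\theta)-g(\tilde X_{t-1}\mid\theta_0),\qquad D_n(\theta)=\sum_{t=1}^n\Delta_t(\theta)^2.$$

**Theorem 2.1.** *Under Conditions $\mathscr L$, $\mathscr N$, $\mathscr C$ and $\mathscr J$,*
$$D_n(\hat\theta_n)=O(\kappa_n)\quad a.s.$$

In particular, if $D_n(\theta)\ge\lambda_n\|\theta-\theta_0\|^2$ on $\Theta$ for some random $\lambda_n>0$, then $\|\hat\theta_n-\theta_0\|^2=O(\kappa_n/\lambda_n)$. The growth of the process does not enter the numerator.

A small change of the estimator makes Condition $\mathscr J$ unnecessary. Choose nonrandom integers $n^*=n^*(n)\to\infty$ with $n^*/n\to0$, for example $n^*=\lfloor n/\ln n\rfloor$. Let $\tilde\theta_n$ minimize $R_{n^*}$ over
$$\bigl\{\theta\in\Theta:\ |X_t-g(\tilde X_{t-1}\mid\theta)|\le n\ \text{ for }t=1,\dots,n\bigr\}.$$
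Almost surely, this set contains $\theta_0$ for all large $n$.

**Theorem 2.2.** *Under Conditions $\mathscr L$, $\mathscr N$ and $\mathscr C$,*
$$D_{n^*}(\tilde\theta_n)=O(\kappa_n)\quad a.s.$$

Neither algebraic condition can be omitted from Theorem 2.1.

**Proposition 2.3.** (i) *Let $g(x\mid\theta)=a_1x_1+a_2x_2+b\max(x_1,0)$, and let $\theta_0=(0,2,0)$ be an inner point of the compact set $\Theta$. Let $X_{-1}=-1$, $X_0=1$, and let the $\varepsilon_t$ be independent standard normal. Then $\mathscr L$, $\mathscr N$(a) and $\mathscr J$ hold. With positive probability the signs of $X_t$ alternate, $\liminf D_n(\hat\theta_n)/n>0$, and neither $\hat\theta_n$ nor $\tilde\theta_n$ tends to $\theta_0$.*

(ii) *There is a model with $p=2$ and i.i.d. noise satisfying $\mathscr L$, $\mathscr N$(a) and $\mathscr C$ in which, almost surely, $\limsup D_n(\hat\theta_n)/n>0$ and $\hat\theta_n$ does not tend to $\theta_0$.*

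The example in (ii) uses a specially constructed $h$. We do not know whether least squares needs $\mathscr J$ within the narrower class of the next section.

## 3. Threshold models

We now allow thresholds in every lag:
$$g(x\mid\theta)=a_0+\sum_{i=1}^pf_i(x_i\mid\theta),\qquad f_i(x\mid\theta)=a_ix+\sum_{k=1}^{l_i}b_{ik}\max(x-r_{ik},0).\tag{3.1}$$
Here $l_i\ge0$, and $\theta$ consists of all $a_i$, $b_{ik}$ and $r_{ik}$. It ranges over a compact set on which $r_{i1}\le\dots\le r_{il_i}$. Condition $\mathscr L$ holds with $\alpha_i^-=a_i$ and $\alpha_i^+=a_i+\sum_kb_{ik}$.

The continuous SETAR model of [9] is the case $l_i=0$ for $i\ne d$. There
$$\chi_-(z)-\chi_+(z)=z^{p-d}\sum_kb_{dk},$$
so $\mathscr C$ holds whenever the two outer regimes have different slopes. Condition $\mathscr J$ is generic in this submodel too, because the submodel contains the linear autoregressions.

**Condition $\mathscr T$.** Given $\mathscr A_{t-1}$, the variable $\varepsilon_t$ has a density. On each compact interval this density is bounded below by a positive nonrandom constant independent of $t$. At $\theta_0$, all $b_{ik}$ are nonzero and the thresholds of each lag are distinct.

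A regime that is visited only finitely often need not be estimable (see [10]), so the rates must involve occupation counts. Fix $K_0>0$ and call a time $s\ge p$ *regular* if $|\varepsilon_s|,\dots,|\varepsilon_{s-p+1}|\le K_0$. Let $N_n^+$, $N_n^-$, $N_n^0$ and $N_n^\bullet$ count the regular times $s\le n$ with, respectively,
$$X_s\ge-K_0,\qquad X_s\le K_0,\qquad|X_s|\le K_0,\qquad\|\tilde X_s\|\le K_0.$$
Under $\mathscr N$, the lower density of the regular times tends to one as $K_0\to\infty$. Below, hats denote components of $\hat\theta_n$ or of $\alpha(\hat\theta_n)$, and letters without hats denote true values.

**Theorem 3.1.** *Let model (3.1) satisfy $\mathscr N$, $\mathscr C$, $\mathscr J$ and $\mathscr T$. Then, almost surely, for every $K_0$ and every lag $i$:*

(i) *$N_n^\pm(\hat\alpha_i^\pm-\alpha_i^\pm)^2=O(\kappa_n)$. In particular, $(\hat a_i-a_i)^2=O(\kappa_n/n)$ if $l_i=0$.*

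(ii) *$N_n^0\sum_k\bigl((\hat b_{ik}-b_{ik})^2+(\hat r_{ik}-r_{ik})^2\bigr)=O(\kappa_n)$.*

(iii) *$N_n^\bullet\|\hat\theta_n-\theta_0\|^2=O(\kappa_n)$.*

*Without $\mathscr J$, the same statements hold for $\tilde\theta_n$, with the counts taken at time $n^*$ and with $\kappa_n/n^*$ in place of $\kappa_n/n$.*

Consider the model of [9] with sub-Gaussian noise, under these conditions. Every $a_i$ with $i\ge1$, $i\neq d$, is estimated at the rate $(\ln n/n)^{1/2}$ on almost every path. So is the slope of each outer regime that is visited with positive lower frequency.

Part (ii) is void if $|X_t|\to\infty$. The threshold may nevertheless be found, as the point where two fitted lines intersect.

**Theorem 3.2.** *Let $l_d=1$ and $l_i=0$ for $i\ne d$. Assume $\mathscr N$, $\mathscr J$ and $\mathscr T$, and suppose that $1$ is not an eigenvalue of a monodromy matrix. Then*
$$\|\hat\theta_n-\theta_0\|^2=O(\kappa_n/n)$$
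*almost surely on the event that $\liminf t^{-1}\ln|X_t|>0$ and both signs of $X_t$ occur with positive lower frequency.*

## 4. Proofs

Throughout, $K$ and $c$ are positive constants which may change from line to line. Let $S$ be the forward shift, $(Sw)_t=w_{t+1}$. The norm of a polynomial is the sum of the moduli of its coefficients.

The first lemma can be viewed as a quantitative relative of the Skolem–Mahler–Lech theorem. Its essential feature is uniformity in the recursion.

**Lemma 4.1.** *For each $k\ge1$ there is a constant $K$ with the following property. Let $B(z)=\prod_{j=1}^k(z-\nu_j)$ with $|\nu_j|\le1$. Let $u,v$ be sequences on $\{0,\dots,N\}$, $N\ge K$, such that $u_tv_t=0$, $|B(S)u|\le1$ and $|B(S)v|\le1$ wherever these are defined. Then there is $m\le(6k^2)^k$ such that, on each residue class modulo $m$, one of the two sequences is bounded by $KN^k$ for $K\le t\le N$.*

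**Proof.** After a small perturbation of the $\nu_j$, which replaces the bound $1$ by $2$, we may assume $1\ge|\nu_1|>\dots>|\nu_k|>0$. Dirichlet's simultaneous approximation theorem gives $m\le(6k^2)^k$ such that the numbers $\zeta_j=\nu_j^m$ satisfy $|\arg\zeta_j|\le\pi/(3k^2)$. Put $B_0(z)=\prod_j(z-\zeta_j)$. Then $B_0(z^m)/B(z)$ is a polynomial of norm at most $m^k$.

Fix $0\le r<m$. One of the sequences $(u_{r+mi})_i$ and $(v_{r+mi})_i$ vanishes at $k$ of the indices $0,\dots,2k-2$. Call it $y$, and call these indices $e_1>\dots>e_k$. We have $|B_0(S)y|\le2m^k$.

We use the following facts about Schur polynomials [12, Sections I.3 and I.5]. With $\lambda_l=e_l-k+l$,
$$\det(\zeta_j^{e_l})=s_\lambda(\zeta)\prod_{i<j}(\zeta_i-\zeta_j).$$
Here $s_\lambda$ is a sum of monomials of degree $\sum\lambda_l$, one for each semistandard tableau of shape $\lambda$ with entries at most $k$. One of them is $\zeta^\lambda=\prod\zeta_l^{\lambda_l}$. None has larger modulus, because the entries in row $l$ are at least $l$. In our case $\sum\lambda_l\le k^2$, so every monomial has argument in $[-\pi/3,\pi/3]$. Hence
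$$|s_\lambda(\zeta)|\ge\tfrac12|\zeta^\lambda|.$$

Let $2k-1\le i\le3k-2$, and solve $\zeta_j^i=\sum_lc_l\zeta_j^{e_l}$ $(j=1,\dots,k)$. By Cramer's rule, $c_l=\pm s_{\lambda'}(\zeta)/s_\lambda(\zeta)$, where $\lambda'$ arises from replacing $e_l$ by $i$ and reordering. Since $i>e_1$, we have $\lambda'\ge\lambda$ componentwise. Therefore
$$|s_{\lambda'}(\zeta)|\le K|\zeta^{\lambda'}|\le K|\zeta^\lambda|,$$
and so $|c_l|\le K$.

The polynomial $z^i-\sum c_lz^{e_l}$ is divisible by the monic polynomial $B_0$, and the quotient has bounded norm. Applying it to $y$ at index $0$ gives $|y_i|\le K$. Thus $k$ consecutive values of $y$ are bounded. Solving the recursion forwards, one factor $S-\zeta_j$ at a time, bounds all later values by $KN^k$. □

Up to the end of the proof of Proposition 4.3 we assume $\mathscr L$ and $\mathscr C$. We fix a large $n$ and a path with
$$|X_t|\le n\quad(1-p\le t\le0),\qquad|\varepsilon_t|\le n\quad(1\le t\le n).\tag{4.1}$$
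In this part, constants do not depend on $n$, on the path, or on the vector $\beta$ introduced below. For some constant $\Lambda>1$,
$$|X_t|\le n\Lambda^t\qquad(0\le t\le n).\tag{4.2}$$
For a sequence $w$ we write $w\preceq M$ if $|w_t|\le n^KM$ for $1-p\le t\le n-K$.

Put $u_t=\max(X_t,0)$ and $v_t=\min(X_t,0)$. We shall use the following observation.

**(F)** *Let $w$ be obtained from $u,v$ by applying polynomials in $S$ of bounded degree and norm. Let $B$ be monic of bounded degree, with all zeros in the closed unit disc. If $M\ge1$ and $B(S)w\preceq M$, then $w\preceq M$.*

Indeed, the first terms of $w$ are $O(n)$ by (4.2), and inverting one linear factor of $B$ costs a factor $O(n)$.

Write $\chi_\pm=G\psi_\pm$, where $G$ is the monic greatest common divisor. The model equation gives $\chi_+(S)u+\chi_-(S)v\preceq1$. By $\mathscr C$ and (F),
$$\psi_+(S)u+\psi_-(S)v\preceq1.$$
Choose polynomials $U,V$ with $U\psi_++V\psi_-=1$, and put $y=V(S)u-U(S)v$. (This is the flat output construction of control theory [4].) Then
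$$u-\psi_-(S)y\preceq1,\qquad v+\psi_+(S)y\preceq1.\tag{4.3}$$
For $\beta\in\mathbb R^{2p}$ define
$$B_\pm(z)=\sum_i\beta_i^\pm z^{p-i},\qquad C_\beta=B_+\psi_--B_-\psi_+,\qquad w_t^\beta=\beta^\top\phi(\tilde X_{t+p-1}).$$
Since $w^\beta=B_+(S)u+B_-(S)v$, (4.3) gives
$$w^\beta-C_\beta(S)y\preceq\|\beta\|.\tag{4.4}$$

Let $\pi_m$ be the least common multiple of the minimal polynomials of the matrices $A_{s,m}$. Let $Q$ be the monic polynomial of least degree which is divisible by every factor $(z-\mu)^j$, $|\mu|>1$, of the polynomials $\pi_m(z^m)$, $m\le m_p$. It depends only on the true slopes. Under $\mathscr J$ its zeros are simple.

**Lemma 4.2.** *Suppose that $\|\beta\|\le K$, $w^\beta\preceq1$ and $C_\beta\ne0$. Put $M=1+1/\|C_\beta\|$. Then there is a sign sequence $s$ of period $m\le m_p$ such that*
$$u_t-\mathbf 1(s_t=+)X_t\preceq M.\tag{4.5}$$
*Moreover, $Q(S)y\preceq M$.*

**Proof.** By (4.4) and (4.3), the polynomial $C=C_\beta/\|C_\beta\|$ satisfies $C(S)u\preceq M$ and $C(S)v\preceq M$. Its degree is less than $2p$. Factor it as
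$$C(z)=c_0\prod_{|\mu|\le1}(z-\mu)\prod_{j=1}^{2p}(1-\nu_jz),\qquad|\nu_j|<1,$$
where some $\nu_j$ are zero. Every nontrivial factor has norm at most $2$, so $|c_0|\ge2^{-2p}$. By (F), the first product can be removed.

When time is reversed, the second product becomes the operator $\prod_j(S-\nu_j)$. We divide $u$ and $v$ by $n^KM$ and apply Lemma 4.1 with $k=2p$. Put $s_t=+$ on the residue classes where the lemma bounds $v$, and $s_t=-$ on the others. This gives (4.5).

Consequently $X_t-\sum_i\alpha_i^{s_{t-i}}X_{t-i}=O(n^KM)$ for $1\le t\le n-K$, and hence
$$\tilde X_{t+m}=A^{(t)}\tilde X_t+O(n^KM).$$
Here $A^{(t)}=A^{(t+m)}$ is the monodromy matrix of a shift of $s$. Since $\pi_m(A^{(t)})=0$, we get $\pi_m(S^m)X\preceq M$.

Multiplication by $\mathbf 1(s_t=+)$ commutes with $S^m$. By (4.5), the same bound therefore holds for $u$, for $v$, and thus for $y$. Finally, (F) removes the zeros of $\pi_m(z^m)$ in the closed unit disc, and the remaining factor divides $Q$. □

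The next statement is the basis of all the positive results.

**Proposition 4.3.** *Either assume $\mathscr J$ and put $n'=n-\lceil K_1\ln n\rceil$ with a sufficiently large constant $K_1$, or put $n'=n^*$. For large $n$ there is a nonrandom set $\mathscr G_n\subset\mathbb R^{2p}$ of at most $n^K$ points with the following property. For every path satisfying (4.1), and every $\beta$ with*
$$\|\beta\|\le\operatorname{diam}\alpha(\Theta),\qquad\max_{1\le t\le n}|\beta^\top\phi(\tilde X_{t-1})|\le3n,$$
*there is $\beta^*\in\mathscr G_n$ such that*
$$\|\beta-\beta^*\|\le\frac1n,\qquad\max_{1\le t\le n'}|(\beta-\beta^*)^\top\phi(\tilde X_{t-1})|\le\frac1n.$$

**Proof.** *Step 1: reductions.* Let $W_0$ be the kernel of the linear map $\beta\mapsto C_\beta$. For $\beta^0\in W_0$, (4.4) gives $w^{\beta^0}\preceq\|\beta^0\|$. So the component of $\beta$ in $W_0$ is approximated, with errors $O(n^{-2})$, by a point of an $n^{-K}$-net of a ball in $W_0$.

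It remains to approximate with errors $O(n^{-2})$ a bounded vector $\beta\perp W_0$ with $w^\beta\preceq1$. Put $\delta=\|\beta\|$, so that $\|C_\beta\|\ge c\delta$. If $\delta\le n^{-3}\Lambda^{-n}$, the point $0$ suffices by (4.2).

Otherwise put $b=\beta/\delta$, $C=C_b$ and $Y=\delta y$. By (4.4) and Lemma 4.2,
$$C(S)Y\preceq1,\qquad Q(S)Y\preceq1.$$
Let $D=\deg Q$. Let $Z$ solve $Q(S)Z=0$ and agree with $Y$ at the last $D$ indices involved in the second bound. All zeros of $Q$ lie outside the unit circle, so this recursion is exponentially stable backwards in time. Thus $Y-Z\preceq1$. The sequence $C(S)Z$ solves the same recursion, and $C(S)Z\preceq1$. Hence there is $P=n^K$ such that, for $1-p\le t\le n-K$ and all $\beta'\in\mathbb R^{2p}$,
$$|Y_t-Z_t|\le P,\qquad|(C(S)Z)_t|\le Pe^{-c(n-t)},\qquad|\delta w_t^{\beta'}-(C_{\beta'}(S)Y)_t|\le P\|\beta'\|.\tag{4.6}$$

For each monic complex divisor $R$ of $Q$, define the real subspace
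$$W_R=\{\beta'\perp W_0:\ R\text{ divides }C_{\beta'}\}.$$
There are finitely many such subspaces, and they are nonrandom. The distance from $b$ to $W_R$ is at most a constant times the norm of the remainder of $C$ modulo $R$. We claim that there are $R$ and $b'\in W_R$ with
$$\|b-b'\|=O(n^{-3}),\qquad\max_{t\le n'}|\delta w_t^{b-b'}|=O(n^{-3}),\qquad\max_{t\le n'+2p}|(R(S)Y)_t|\le n^K.\tag{4.7}$$

The claim implies the proposition. By (4.6) and the last bound in (4.7),
$$|w_t^{\beta'}|\le n^K\|\beta'\|/\delta\qquad(\beta'\in W_R,\ t\le n').$$
So it suffices to approximate $\delta b'$ within $W_R$ to accuracy $\delta n^{-K-2}$. For every $R$, and every integer $i$ with $n^{-3}\Lambda^{-n}\le2^i\le K$, take a $2^in^{-K-3}$-net of the ball of radius $2^{i+1}$ in $W_R$. There are $O(n)$ values of $i$, and each net has polynomial size.

*Step 2: proof of (4.7) under $\mathscr J$.* The zeros $\mu_1,\dots,\mu_D$ of $Q$ are simple, so $Z_t=\sum_jz_j\mu_j^{t-n}$. Inverting a fixed Vandermonde matrix and enlarging $P$, we obtain from (4.6)
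$$|C(\mu_j)z_j|\le P\qquad(j=1,\dots,D).$$
Put $H_i=P(n^3P)^i$. One of the intervals $(H_i,H_{i+1}]$, $0\le i\le D$, contains no $|z_j|$. For this $i$ define
$$I=\{j:|z_j|>H_{i+1}\},\qquad R(z)=\prod_{j\in I}(z-\mu_j),\qquad Z_t^I=\sum_{j\in I}z_j\mu_j^{t-n}.$$
Then $Y-Z^I=O(H_i)$, and hence $R(S)Y=O(H_i)$.

For $j\in I$ we have $|C(\mu_j)|\le n^{-3}/H_i$. So there is $b'\in W_R$ with $\|b-b'\|=O(n^{-3}/H_i)$. Since $C_{b'}(S)Z^I=0$, (4.6) yields
$$\delta w_t^{b-b'}=(C(S)Z^I)_t+O(H_i\|b-b'\|)=O(Pe^{-c(n-t)})+O(n^{-3}).$$
This is $O(n^{-3})$ for $t\le n'$ if $K_1$ is large enough.

*Step 3: proof of (4.7) for $n'=n^*$.* Put $H=nP\Lambda^{n^*}$, so that $\ln H=o(n)$. By (4.2), $Y_t$ and $Z_t$ are $O(H)$ for $t\le n^*+K$.

Norm the solution space of $Q(S)Z=0$ by the maximum over the indices $n^*+1,\dots,n^*+D$. In these coordinates $S$ is a fixed matrix, and the norm controls all values at times $t\le n^*+K$. We have $\|Z\|=O(H)$, and (4.6) gives $\|C(S)Z\|\le e^{-cn}$.

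Let $\mu$ be a zero of $Q$ of multiplicity $\nu$. Let $Z_\mu$ be the component of $Z$ in the corresponding generalized eigenspace, on which $T=S-\mu$ satisfies $T^\nu=0$. Write $C(z)=\sum_jc_j(z-\mu)^j$ and set
$$\tau_j=H^{-4(D+1)^{D-j}}\qquad(0\le j\le D).$$
Let $k=k_\mu$ be the least $j<\nu$ with $|c_j|\ge\tau_j$, and put $k=\nu$ if there is none. For $j<k$ we have $|c_j|\le\tau_k^{D+1}$.

If $k<\nu$, the operator $c_k+c_{k+1}T+\cdots$ has an inverse of norm $O(\tau_k^{-D})$ on the eigenspace. Therefore
$$\|T^kZ_\mu\|=O\bigl(\tau_k^{-D}(e^{-cn}+\tau_k^{D+1}H)\bigr)=O(1).$$
If $k=\nu$, the left side is zero.

With $R=\prod_\mu(z-\mu)^{k_\mu}$ we thus get $R(S)Y=O(P)$ for $t\le n^*+2p$. By Hermite interpolation, the remainder of $C$ modulo $R$ is $O(H^{-4})$. So there is $b'\in W_R$ with $\|b-b'\|=O(H^{-4})$. Then (4.6) gives $\delta w_t^{b-b'}=O(H^{-3})=O(n^{-3})$ for $t\le n^*$. □

From now on, $O$-constants may be random. Condition $\mathscr N$ implies that almost surely (4.1) holds for all large $n$, and
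$$\sum_{t\le n}\varepsilon_t^2=O(n),\qquad\sum_{n-K\ln n<t\le n}\varepsilon_t^2=O(\kappa_n).\tag{4.8}$$
The first bound is the strong law for martingales [5, Theorem 2.18]. In case (a), the second follows from $\mathbb E(e^{\varepsilon_t^2/(4\sigma^2)}\mid\mathscr A_{t-1})\le\sqrt2$ and the Borel–Cantelli lemma. In case (b), fix $\gamma''\in(2/\gamma,\gamma')$. The Borel–Cantelli lemma gives $\max_{t\le n}\varepsilon_t^2\le n^{\gamma''}$ eventually, which suffices.

**Lemma 4.4.** *Assume $\mathscr N$. Let $\mathscr F_n$ be a nonrandom family of at most $n^K$ measurable functions on $\mathbb R^p$, and put $F_t=F(\tilde X_{t-1})$. Almost surely, uniformly in $F\in\mathscr F_n$,*
$$\sum_{t\le n'}F_t\varepsilon_t\le\frac18\sum_{t\le n'}F_t^2+O(\kappa_n),\tag{4.9}$$
$$\sum_{p<t\le n'}\mathbb E\bigl(\min(F_t^2,1)\mid\mathscr A_{t-p-1}\bigr)\le2\sum_{t\le n'}F_t^2+O(\ln n).\tag{4.10}$$

**Proof.** We use the following consequence of Markov's inequality and the Borel–Cantelli lemma. If for each $n$ we have at most $n^K$ variables $\xi$ with $\mathbb Ee^\xi\le1$, then eventually all of them are at most $(K+2)\ln n$.

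In case (a), take $\xi=\sum(sF_t\varepsilon_t-\sigma^2s^2F_t^2/2)$ with $s=1/(4\sigma^2)$.

In case (b), let $\sigma^2$ bound the conditional variances. Take
$$\xi=\sum\bigl(sF_t\varepsilon_t-s^2F_t^2(\varepsilon_t^2+\sigma^2)/2\bigr),\qquad s=n^{-\gamma''}/8.$$
Here $\mathbb Ee^\xi\le1$ because $e^{x-x^2/2}\le1+x+x^2/2$ (compare [1]). This proves (4.9).

For (4.10), note that $e^{-x}\le1-x/2$ on $[0,1]$. Take $\xi=\sum(\omega_t/2-\min(F_t^2,1))$, where $\omega_t$ is the summand on the left of (4.10) and $t$ runs through one residue class modulo $p$. Then add over the classes. □

**Proof of Theorems 2.1 and 2.2.** Let $\mathscr F_n$ consist of the functions
$$F(x)=\beta^{*\top}\phi(x)+h(x\mid\theta^*)-h(x\mid\theta_0),\tag{4.11}$$
where $\beta^*\in\mathscr G_n$ and $\theta^*$ runs through a $1/n$-net of $\Theta$ of polynomial size.

Write $\Delta_t=\Delta_t(\hat\theta_n)$. Since $R_n(\hat\theta_n)\le R_n(\theta_0)$,
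$$D_n(\hat\theta_n)\le2\sum_{t\le n}\Delta_t\varepsilon_t.\tag{4.12}$$
By the Cauchy–Schwarz inequality and (4.8), $D_n(\hat\theta_n)=O(n)$. So eventually $|\Delta_t|\le2n$ for all $t\le n$, and Proposition 4.3 applies to $\beta=\alpha(\hat\theta_n)-\alpha(\theta_0)$. It gives $F\in\mathscr F_n$ with $F_t-\Delta_t=O(1/n)$ for $t\le n'$. By (4.9),
$$\sum_{t\le n'}\Delta_t\varepsilon_t\le\frac14\sum_{t\le n'}\Delta_t^2+O(\kappa_n).$$
For $t>n'$ we use $\Delta_t\varepsilon_t\le\Delta_t^2/4+\varepsilon_t^2$ and (4.8). Now (4.12) gives $D_n(\hat\theta_n)\le\frac12D_n(\hat\theta_n)+O(\kappa_n)$, which proves Theorem 2.1.

For $\tilde\theta_n$, the constraint itself gives $|\Delta_t(\tilde\theta_n)|\le2n$ for $t\le n$. Since $\theta_0$ is eventually admissible, (4.12) holds for $\tilde\theta_n$ with $n^*$ in place of $n$. The same argument with $n'=n^*$ proves Theorem 2.2. □

**Proof of Theorem 3.1.** Let $\theta$ be the estimator, let $F$ be its approximant from the previous proof, and put $\Delta(x)=g(x\mid\theta)-g(x\mid\theta_0)$. By (4.10), the numbers $\omega_t=\mathbb E(\min(F_t^2,1)\mid\mathscr A_{t-p-1})$ satisfy
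$$\sum_{p<t\le n'}\omega_t=O(\kappa_n).$$
Here the conditional expectation is computed for each fixed $F$ before the approximant is substituted.

We use a block argument similar to that of [11]. Given $\tilde X_{t-p-1}$, the map $(\varepsilon_{t-p},\dots,\varepsilon_{t-1})\mapsto\tilde X_{t-1}$ is a triangular, volume preserving bijection. It is bi-Lipschitz with nonrandom constants. Let $\xi_t$ be the image of $0$. By $\mathscr T$, for each fixed $\rho$, the conditional law of $\tilde X_{t-1}$ dominates a positive constant times the uniform law on the cube $\xi_t+[-\rho,\rho]^p$.

The approximants $F$ are uniformly Lipschitz in $x$. On the cube, therefore, either $|F|\ge1$ everywhere or $|F|\le K$ everywhere. In both cases $\omega_t\ge c\operatorname{Var}F$, the variance being taken under the uniform law. By (4.11), the oscillation of $F-\Delta$ on the cube is $O(1/n)$. Since $\Delta$ is additive, its variance is the sum of the variances of its components. Hence, for each $i$,
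$$\sum_{p<t\le n'}\ \inf_{a\in\mathbb R}\int_{\xi_{t,i}-\rho}^{\xi_{t,i}+\rho}\bigl(f_i(x\mid\theta)-f_i(x\mid\theta_0)-a\bigr)^2dx=O(\kappa_n).\tag{4.13}$$

Let $\bar r$ bound the moduli of all thresholds in $\Theta$. If $s=t-i$ is regular, then $|X_s-\xi_{t,i}|\le K$. We choose $\rho$ so large that the interval in (4.13) then contains all points within distance $K_0+\bar r+1$ of $X_s$. Only $O(\ln n)$ of the times counted in the theorem are not covered by (4.13). They are harmless because $\Theta$ is bounded.

(i) If $X_s\ge-K_0$, the interval contains a unit interval to the right of all thresholds. The summand is then at least $(\alpha_i^+(\theta)-\alpha_i^+(\theta_0))^2/12$. The other sign is symmetric. If $l_i=0$, both slopes equal $a_i$, and $N_n^++N_n^-\ge n/2$ eventually when $K_0$ is large.

(ii) If $|X_s|\le K_0$, the interval contains $[-\bar r-1,\bar r+1]$. Let $\varphi_j$ be smooth, supported inside this interval, and equal to $x^j$ on $[-\bar r,\bar r]$. Then
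$$\int\bigl(f_i(x\mid\theta)-a\bigr)\varphi_j''(x)\,dx=\sum_kb_{ik}r_{ik}^j=:M_j(\theta).$$
By the Cauchy–Schwarz inequality, the summand is at least $c\sum_{j=0}^{2l_i-1}(M_j(\theta)-M_j(\theta_0))^2$.

A signed measure with at most $2l_i$ atoms vanishes if its moments of order less than $2l_i$ vanish. By $\mathscr T$ and the ordering of the thresholds, the last sum is therefore zero only at the true values of $(b_{ik},r_{ik})_k$. At that point the Jacobian of $(M_j)_j$ is, up to sign, $\prod_kb_{ik}$ times a confluent Vandermonde determinant, so it is nonzero. By compactness, the sum is at least a constant times the squared error in $(b_{ik},r_{ik})_k$.

(iii) Let $\eta$ be the norm of the error in all components other than $a_0$. By (i) and (ii), $N_n^\bullet\eta^2=O(\kappa_n)$. If $s=t-1$ is regular and $\|\tilde X_s\|\le K_0$, the cube lies in a fixed ball. There $F$ differs from the error in $a_0$ by $O(\eta+1/n)$. So the squared error in $a_0$ is $O(\omega_t+\eta^2+n^{-2})$. Summing over these $t$ completes the proof. □

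**Proof of Theorem 3.2.** Write $b,r$ for $b_{d1},r_{d1}$. Since $b\ne0$, Condition $\mathscr C$ holds. We work on the given event. There are random $c_0,\varrho>0$ such that $|X_t|\ge e^{c_0t}$ eventually and both signs have lower frequency greater than $2\varrho$.

Put $\beta=\alpha(\hat\theta_n)-\alpha(\theta_0)$. Theorem 3.1(i), with $K_0$ large, gives $\|\beta\|^2=O(\kappa_n/n)$. For all large $t$,
$$\Delta_t(\hat\theta_n)=\beta^\top\phi(\tilde X_{t-1})+\epsilon^{\operatorname{sgn}X_{t-d}},$$
where $\epsilon^-=\hat a_0-a_0$ and $\epsilon^+=\epsilon^--(\hat b\hat r-br)$. As $b\neq0$, it suffices to prove $(\epsilon^+)^2+(\epsilon^-)^2=O(\kappa_n/n)$. Put $\eta=c_0\varrho/2$.

Suppose first that $\|\beta\|\le e^{-\eta n}$. By (4.2), $|\beta^\top\phi(\tilde X_{t-1})|\le1/n$ for $t\le\eta n/(2\ln\Lambda)$. Each sign occupies a positive fraction of these times, so Theorem 2.1 gives the assertion.

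Suppose now that $\|\beta\|>e^{-\eta n}$. In the present model,
$$GC_\beta=z^{p-d}\bigl((\hat b-b)\chi_-+bB_-\bigr),\qquad\deg B_-<p=\deg\chi_-.$$
Hence $\|C_\beta\|\ge c\|\beta\|$, and Lemma 4.2 applies with $M=O(e^{\eta n})$. Whenever $\operatorname{sgn}X_t\ne s_t$, the left side of (4.5) has modulus $|X_t|$. Therefore $\operatorname{sgn}X_t=s_t$ for $\varrho n\le t\le n-K$. In particular, both signs occur in $s$.

On this stretch the periodic linear recursion holds with error $O(1+|\varepsilon_t|)$. The computation in the proof of Lemma 4.2 then shows that $\pi_m(S^m)u$ and $\pi_m(S^m)v$ are $O(e_t)$, where $e_t=1+\max_{|j|\le K}|\varepsilon_{t+j}|$. Thus, for $\varrho n+K\le t\le n-K$,
$$\bigl(\pi_m(S^m)\Delta(\hat\theta_n)\bigr)_t=\pi_m(1)\,\epsilon^{s_{t-d}}+O(\|\beta\|e_t).$$
By assumption $\pi_m(1)\ne0$. Squaring and summing, we obtain
$$n\bigl((\epsilon^+)^2+(\epsilon^-)^2\bigr)=O\bigl(D_n(\hat\theta_n)+n\|\beta\|^2\bigr)=O(\kappa_n).\qquad\square$$

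**Proof of Proposition 2.3.** Put
$$\Gamma_n(\theta)=R_n(\theta_0)-R_n(\theta)=2\sum_{t\le n}\Delta_t(\theta)\varepsilon_t-D_n(\theta).$$
If $\Gamma_n(\theta)\ge cn$ for some $\theta$, then $\Gamma_n(\hat\theta_n)\ge cn$. By the Cauchy–Schwarz inequality, $D_n(\hat\theta_n)$ is then at least of order $n$.

(i) The monodromy matrices are powers of a matrix with eigenvalues $\pm\sqrt2$, so $\mathscr J$ holds. Apply Kolmogorov's inequality to $2^{-k}X_{2k}$ and to $2^{-k}X_{2k-1}$. With probability at least $4/9$, we get $(-1)^tX_t>0$ for all $t$. We work on this event. We have
$$X_t=2^{t/2}\xi_t-U_t,\qquad U_t=\sum_{j\ge1}2^{-j}\varepsilon_{t+2j},$$
where $\xi_t\neq0$ depends only on the parity of $t$.

Since the signs alternate, the model contains $\Delta_t=-\delta(X_{t-2}-k_tX_{t-1})$ for any $2$-periodic $k_t$ and small $\delta>0$. The choice $k_t=2^{-1/2}\xi_{t-2}/\xi_{t-1}$ gives $\Delta_t=\delta(U_{t-2}-k_tU_{t-1})$. By the ergodic theorem, $\Gamma_n=\delta n+O(\delta^2n)+o(n)$, which exceeds $cn$ for small fixed $\delta$.

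Suppose that $\hat\theta_n\to\theta_0$. Then $(\Delta_t(\hat\theta_n))_{t\le n}$ is a vector of norm $o(\sqrt n)$ plus a vector in the nonrandom plane spanned by $2^{t/2}$ and $(-1)^t2^{t/2}$. The projection of the noise on this plane has squared norm $O(\ln n)$. Hence $\Gamma_n(\hat\theta_n)=o(n)$, a contradiction. The competitor above eventually satisfies the constraint defining $\tilde\theta_n$, so the same argument applies to that estimator.

(ii) Let $g(x\mid\theta)=\theta_1\max(x_1,0)+\theta_2\max(x_2,0)+h(x)$, and let $\Theta$ be a closed ball around $\theta_0=(4,-4)$. Then $\chi_+=(z-2)^2$ and $\chi_-=z^2$, so $\mathscr C$ holds. Let $X_{-1}=X_0=0$, and let the $\varepsilon_t$ be independent symmetric signs.

Put $\eta_t=u_t-2u_{t-1}$, which is a function of $\tilde X_t$. Then
$$X_{t+1}=2u_t+2\eta_t+h(\tilde X_t)+\varepsilon_{t+1}.$$
Define checkpoints $I_j=[2^{L_j},2^{L_j+2})$, with $L_1=3$ and rapidly increasing $L_j$ chosen below. Set
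$$h(\tilde X_t)=\begin{cases}-6&\text{if }\eta_t=1\text{ and }u_{t-1}\in\bigcup_jI_j,\\2-2\eta_t&\text{otherwise, if }\eta_t\in\{0,1,3\},\\0&\text{in all other cases.}\end{cases}$$

The process moves in independent cycles, each starting from $u=\eta=0$. In the rising phase, $\eta_t=2+\varepsilon_t$, and $u_t$ roughly doubles at each step. Each checkpoint reached is visited once or twice. Each visit leads with probability $1/2$ to a release, after which $\eta\in\{-3,-5\}$.

From then on, $\eta_{t+1}=2\eta_t+\varepsilon_{t+1}$ as long as $X_{t+1}>0$. So $-\eta_t-1$ at least doubles at each step, and $2^{-t}u_t$ decreases at least linearly. Eventually $X_t\le0$, and one step later $u=\eta=0$ again.

A cycle released at one of the first $j$ checkpoints has length and height at most some $B_j$, which depends only on $L_1,\dots,L_j$. Choose $L_j\ge6^jB_{j-1}^3$. A cycle reaches $I_j$ in its rising phase with probability at least $4^{-j}$. By the Borel–Cantelli lemma, for all large $j$ one of the first $5^j$ cycles does so.

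Almost surely, infinitely many cycles are released at a checkpoint $I_j$ that no earlier rising phase has reached. Consider such a cycle. The sum of $1+u_t^2+\eta_t^2$ over all earlier cycles is $o(L_j)$. The first time $t_1$ in this cycle with $\eta_{t_1}<0$ satisfies $t_1=L_j+o(L_j)$ and $u_{t_1}\ge2^{L_j}$. Put $n=\lfloor3t_1/2\rfloor$. For $t_1\le t\le n$,
$$\eta_t=O(2^{t-t_1}),\qquad u_t=2^{t-t_1}\bigl(u_{t_1}+O(n)\bigr)>0.$$

Let $\lambda=\eta_n/u_n=O(1/u_{t_1})$ and $w_t=\eta_t-\lambda u_t$. Then $\sum_{t\le t_1}|w_t-\eta_t|=O(1)$. For $t_1\le t\le n$, solving both recursions backwards from time $n$ gives
$$w_t=-\sum_{k=1}^{n-t}2^{-k}\varepsilon_{t+k}+O\bigl(n2^{n-t_1}/u_{t_1}\bigr).$$
The error term is exponentially small in $n$. By the ergodic theorem, along these $n$,
$$\sum_{t<n}w_t^2=O(n),\qquad\sum_{t<n}w_t\varepsilon_{t+1}=-\frac n6+o(n).$$
The model contains $\Delta_t=-\delta w_{t-1}$ for small $\delta>0$. Hence $\Gamma_n(\hat\theta_n)\ge cn$ along these $n$.

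Finally, write $\Delta_t(\hat\theta_n)=\beta_1w_{t-1}+\beta_2u_{t-1}$, and suppose that $\hat\theta_n\to\theta_0$. Then $\beta_1\to0$. Since $D_n(\hat\theta_n)=O(n)$, we have $|\beta_2|u_{n-1}=O(\sqrt n)$, and so $|\beta_2|\sum_{t<n}u_t=O(\sqrt n)$. Therefore $\sum_t\Delta_t(\hat\theta_n)\varepsilon_t=o(n)$, which contradicts $\Gamma_n(\hat\theta_n)\ge cn$. □
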